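# A Single-Copy Quantum Interior Point Method: A Short Proof of the $O(n^2L)$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadisiahroudi, Wu, Sampourmahani, Harkness and Terlaky state that a linear optimization problem with $n$ variables and input length $L$ can be solved with $\tilde O(n^{1.5}L\kappa_0)$ QRAM queries and $O(n^2L)$ classical arithmetic operations, where $\kappa_0$ is the initial condition number. Their proof combines an inexact barrier method, tomography and two levels of iterative refinement. We obtain these bounds, with an exact solution as output, from a single loop. Each iteration multiplies or divides every variable by a fixed factor, according to signs measured from one copy of the Newton state. Convergence follows from one orthogonality identity. The condition number estimate in the original proof turns out to be false, and we do not use it. Our two bounds hold on every instance. A matching bound on quantum gates, which the original theorem does not count, requires well-conditioned Newton systems.

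## 1 Introduction

Let $A\in\mathbb Z^{m\times n}$ have rank $m$, and let $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. We consider the linear optimization (LO) problem and its dual,

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{P}$$

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ s\ge0.\tag{D}$$

We assume that both are feasible, and that $1\le m<n$, since $m=n$ is just a linear system. A feasible triple $(x,y,s)$ is optimal exactly when $x^Ts=0$.

Interior point methods (IPMs) reach an optimum through a sequence of Newton systems [4]. Kerenidis and Prakash [5] introduced quantum IPMs (QIPMs), which solve each system with a quantum linear system algorithm and read the direction by tomography. Later work controlled the resulting errors by null-space reformulations and iterative refinement [3, 6]. The main theorem of [1], which also appears in [2], concerns the method IR-AE-QIPM. It asserts that, from a nearly central dual solution $(y^0,s^0)$, a solution of precision $2^{(1-t)L}$, for a small constant $t$, is found with

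$$\tilde O(n^{1.5}L\kappa_0)\ \text{QRAM queries and}\ O(n^2L)\ \text{classical arithmetic operations}.\tag{1}$$

Here $\kappa_0$ is the condition number of the initial Newton matrix.

The proof in [1, 2] computes every direction to exponential accuracy. We prove (1) using only a random vector of signs whose *mean* is a multiple of the direction. This removes tomography, both refinement loops, the feasibility projection and the analysis of proximity to the central path.

Two points about scope should be stated at the outset.

- **The algorithm is different.** We do not claim (1) for IR-AE-QIPM itself. Its analysis requires all condition numbers to stay $O(\kappa_0)$, and Section 3 gives a counterexample.
- **The bound (1) does not count quantum gates.** Our gate count matches the query bound when the Newton systems stay well conditioned. Otherwise we generate the signs by reversible arithmetic. This preserves (1), but uses a larger polynomial number of gates and gives no speedup.

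The closest work on the optimization side is Permenter's log-domain IPM [7]. Our Newton system is his, and identity (4) below is his Lemma 3.6 with an optimal pair in place of a central point. Using $x^Ts^*+s^Tx^*$ to identify the optimal partition is classical [8], as is rounding after a random perturbation [9]. Unbiased random IPM steps appear in Cohen, Lee and Song [10]. Unbiased readout by interference with a reference state appears in Chen, Gilyén and de Wolf [11]. What we add is the sign update, under which the potential is exactly linear in the noise, together with a choice of barrier parameter that makes it contract from every point.

Section 2 contains the whole proof: the iteration bound, the quantum subroutine and the total complexity. Section 3, which the proof does not use, examines the condition number estimate. Section 4 concludes.

## 2 A Single-Copy QIPM

As in [1], the input length is

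$$L=mn+m+n+\sum_a\lceil\log_2(|a|+1)\rceil,$$

where $a$ runs over the entries of $A$, $b$ and $c$. In particular, $L\ge\max\{mn,6\}$. Classical arithmetic operations, comparisons, square roots, random bits and QRAM writes have unit cost. Executing a quantum circuit is not charged to the classical machine. We write $e$ for the all-ones vector, and $\tilde O$ hides polylogarithmic factors in $n$, $L$, the condition number and the inverse error tolerance.

For a basis $B$ with complement $N$, put $T=A_B^{-1}A_N$ and define $z=z(B)\in\mathbb R^n$ by

$$z_B=A_B^{-1}b,\qquad z_N=c_N-T^Tc_B.$$

The basis is *optimal* if $z\ge0$. In that case $x=(z_B,0)$, $y=A_B^{-T}c_B$, $s=(0,z_N)$ is an optimal solution.

We first remove degeneracy. Draw $r_1,\dots,r_n$ independently and uniformly from $2^{-6L}\{1,\dots,2^{3L}\}$, and set

$$\tilde b=b+Ar,\qquad\tilde c=c+r.$$

Let $\tilde z(B)$ denote $z(B)$ for these data.

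**Lemma 1.** *With probability at least $1-2^{-L}$, the original problem has an optimal basis $B$ with $2^{-7L}\le\tilde z_i(B)\le2^{L+1}$ for all $i$.*

*Proof.* Every minor of $\begin{bmatrix}A&b\\c^T&0\end{bmatrix}$ is an integer of absolute value at most $\prod_a(1+|a|)\le2^L$. By Cramer's rule, the nonzero entries of $T$ and $z$ have absolute values in $[2^{-L},2^L]$. For every basis,

$$\tilde z_B=z_B+r_B+Tr_N,\qquad\tilde z_N=z_N+r_N-T^Tr_B,$$

so $\|\tilde z-z\|_\infty\le n2^{-2L}<2^{-L}$. Hence $\tilde z_i\le2^{L+1}$, and $\tilde z\ge0$ implies $z\ge0$. Adding $r$ to feasible $x$ and $s$ shows that both perturbed problems are feasible, so some basis has $\tilde z\ge0$.

For fixed $B$ and $i$, the entry $\tilde z_i$ is $r_i$ plus a term independent of $r_i$. Given that term, at most one value of $r_i$ makes $|\tilde z_i|<2^{-7L}$, so this event has probability at most $2^{-3L}$. A union bound over at most $n2^n\le2^{2L}$ pairs $(B,i)$ finishes the proof. ∎

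The only iterate is a vector $w>0$. Let $W=\operatorname{diag}(w)$, and let the columns of $V$ be an orthonormal basis of $\ker A$. For $\lambda\ge0$, the Newton direction $d=d(\lambda)$ is defined by

$$AW(e+d)=\lambda\tilde b,\qquad V^TW^{-1}(e-d)=\lambda V^T\tilde c.\tag{2}$$

For $\lambda>0$, this linearizes in $\log w$ the feasibility equations for $x_i=w_i/\lambda$ and $s_i=1/(\lambda w_i)$. The row spaces of $AW$ and $V^TW^{-1}$ are orthogonal complements, so (2) has a unique solution. It has the form

$$d(\lambda)=d(0)+\lambda u,\qquad\text{where}\quad AWu=\tilde b,\quad V^TW^{-1}u=-V^T\tilde c.$$

Call $\lambda$ *admissible* if

$$2\sqrt n\le\lambda\|u\|\le4\sqrt n.\tag{3}$$

Such values exist whenever $\tilde b\ne0$, which holds in the event of Lemma 1.

Put $\theta=1/(13\lceil\sqrt n\,\rceil)$. A *sign sample at $w$* is a random vector $\xi\in\{\pm1\}^n$ with

$$\mathbb E\,\xi=\rho\,d(\lambda)\quad\text{for some admissible }\lambda\text{ and some }\rho\ge\theta.$$

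If $\lambda$ is chosen at random, the expectation is conditional on $\lambda$.

> **Algorithm 1: Single-Copy QIPM**
>
> **Input:** $A,b,c$ and a vector $w$ with $2^{-R}\le w_i\le2^R$.
>
> 1. Draw $r$ and form $\tilde b,\tilde c$. Report failure if $\tilde b=0$.
> 2. Repeat $K=\lceil2\theta^{-2}(10L+R)\rceil$ times: draw a sign sample $\xi$ at $w$, and set $w_i\leftarrow(1+\theta)^{\xi_i}w_i$ for all $i$.
> 3. If $\{i:w_i>1\}$ is an optimal basis of the original problem, return its solution. Otherwise report failure.

**Theorem 1.** *Algorithm 1 returns an exact optimal solution with probability at least $1-2^{1-L}$. If $R=O(L)$, it performs $O(nL)$ iterations.*

**Proof of Theorem 1.** Fix $r$ and $B$ as in Lemma 1. Then $x^*=(\tilde z_B,0)$ and $s^*=(0,\tilde z_N)$ are optimal for the perturbed problem. Define

$$\phi(w)=\sum_i\Big(s_i^*w_i+\frac{x_i^*}{w_i}\Big),\qquad g_i=s_i^*w_i-\frac{x_i^*}{w_i}.$$

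By (2), the vector $W(e+d)-\lambda x^*$ lies in $\ker A$, and $W^{-1}(e-d)-\lambda s^*$ is orthogonal to $\ker A$. Expanding their inner product and using $x^{*T}s^*=0$ gives

$$n-\|d\|^2=\lambda\,\big(\phi(w)+g^Td\big).\tag{4}$$

Taking $\lambda=0$ shows that $\|d(0)\|=\sqrt n$. For admissible $\lambda$, the triangle inequality therefore gives

$$\sqrt n\le\|d(\lambda)\|\le5\sqrt n.\tag{5}$$

The left side of (4) is then nonpositive, so $g^Td\le-\phi(w)$. Consequently, a sign sample satisfies $\mathbb E\,g^T\xi\le-\theta\phi(w)$.

Let $\gamma=1+\theta$, and let $w^+$ be the next iterate. Since every $\xi_i$ is $\pm1$, we have the exact formula

$$\phi(w^+)=\frac{\gamma+\gamma^{-1}}2\,\phi(w)+\frac{\gamma-\gamma^{-1}}2\,g^T\xi.$$

Thus

$$\mathbb E[\phi(w^+)\mid w]\le\frac{(1-\theta)\gamma+(1+\theta)\gamma^{-1}}2\,\phi(w)=\Big(1-\frac{\theta^2}2\Big)\phi(w).$$

Initially $\phi\le n2^{L+1+R}\le2^{2L+R}$, so after $K$ iterations $\mathbb E\,\phi\le2^{-8L}$. By Markov's inequality, $\phi<2^{-7L}$ with probability at least $1-2^{-L}$. But

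$$\phi(w)=\sum_{i\in B}\tilde z_i/w_i+\sum_{i\in N}\tilde z_iw_i,$$

and every $\tilde z_i\ge2^{-7L}$. Hence $w_i>1$ on $B$ and $w_i<1$ on $N$, and Step 3 finds $B$. ∎

### 2.1 Quantum Subroutine

We use two standard tools, both of which are also used in [1].

- **Data access** ([12]; [13, Lemma 50]). A vector of length $k$ can be stored in QRAM with $O(k)$ operations. Its normalized state can then be prepared to error $\epsilon$ with $\operatorname{polylog}(k/\epsilon)$ queries and gates. Controlled preparation of the normalized columns of a matrix $G$, together with preparation of its vector of column norms, gives a block-encoding of $G/\|G\|_F$.
- **Linear systems** ([14, Theorem 30 and Corollary 32]; see also [15, Sections 4–5]). Suppose we have this block-encoding, the value $\|G\|_F$, a stored vector $f\ne0$ and a bound $\chi\ge\|G\|_F\|G^{-1}\|$. With $\tilde O(\chi)$ queries and gates, we can prepare the normalized state of $G^{-1}f$ to trace distance $\epsilon$. At the same cost, we can estimate $\|G^{-1}f\|$ to relative error $1/4$ with failure probability at most $\epsilon$.

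For $\kappa\ge1$, call $w$ *$\kappa$-conditioned* if the normal matrices $AW^2A^T$ and $V^TW^{-2}V$ both have condition number at most $\kappa$. We say that a routine produces a sign sample *with error $\epsilon$* if its output is within total variation distance $\epsilon$ of one.

**Lemma 2.** *Suppose that $\tilde b$, $V^T\tilde c$ and the columns of $A$ and $V^T$ are stored, together with their norms. At a $\kappa$-conditioned $w$, a sign sample with error $2\epsilon$ can be produced with $\tilde O(\sqrt{n\kappa})$ queries and gates, and $O(n)$ classical operations.*

*Proof. The linear system.* Choose $\alpha,\beta>0$ so that $F=\alpha AW$ and $E=\beta V^TW^{-1}$ both have Frobenius norm $\sqrt{n\kappa}$. Each matrix has at most $n$ singular values, whose ratios are at most $\sqrt\kappa$, so all of them are at least $1$. With $p=e+d$ and $q=e-d$, system (2) becomes

$$G\begin{bmatrix}p\\q\end{bmatrix}=\begin{bmatrix}\lambda\alpha\tilde b\\\lambda\beta V^T\tilde c\\2e\end{bmatrix},\qquad G=\begin{bmatrix}F&0\\0&E\\I&I\end{bmatrix}\in\mathbb R^{2n\times2n}.\tag{6}$$

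Let $\Pi$ and $\Pi'=I-\Pi$ be the orthogonal projectors onto the row spaces of $F$ and $E$. For arbitrary $p,q$, write $G(p,q)=(f_1,f_2,f_3)$. Then

$$\|\Pi p\|\le\|f_1\|,\quad\|\Pi'q\|\le\|f_2\|,\quad\Pi q=\Pi f_3-\Pi p,\quad\Pi'p=\Pi'f_3-\Pi'q.$$

It follows that $\|p\|^2+\|q\|^2\le3\|f_1\|^2+3\|f_2\|^2+2\|f_3\|^2$, so $\|G^{-1}\|\le\sqrt3$. Since $\|G\|_F^2=2n\kappa+2n$, we may take $\chi=\sqrt{12n\kappa}$.

Each column of $G$ consists of a multiple of a stored column and one further entry equal to $1$. It is prepared by one rotation followed by a controlled state preparation. The scalars $\alpha,\beta$, the $2n$ rotation amplitudes, the column norms and a right-hand side can all be computed and stored in $O(n)$ operations.

*Choosing $\lambda$.* The right-hand side $(\alpha\tilde b,\beta V^T\tilde c,0)$ has solution $(u,-u)$. One norm estimate therefore gives $\Gamma\in[\frac34\|u\|,\frac54\|u\|]$, except with probability $\epsilon$. The value $\lambda=3\sqrt n/\Gamma$ then satisfies (3).

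*The measurement.* Prepare one copy of the solution of (6). In unnormalized notation it is $|0\rangle|e+d\rangle+|1\rangle|e-d\rangle$, where the second register has dimension $\bar n=2^{\lceil\log_2n\rceil}$. A Hadamard gate on the first qubit gives a state proportional to $|0\rangle|e\rangle+|1\rangle|d\rangle$. Controlled on that qubit being $0$, undo the preparation of $e/\sqrt n$. The normalized state is now

$$\frac{\sqrt n\,|0\rangle|0\rangle+|1\rangle|d\rangle}{\sqrt{n+\|d\|^2}}.$$

Apply a Hadamard gate to every qubit and measure, reading the first qubit as a sign $\sigma$ (with $0$ as $+1$) and the rest as an index $j$.

Let $h_j\in\{\pm1\}^n$ consist of the first $n$ entries of row $j$ of the $\bar n\times\bar n$ Walsh–Hadamard matrix, so that $\sum_jh_jh_j^T=\bar nI$. Then

$$\Pr(\sigma,j)=\frac{(\sqrt n+\sigma h_j^Td)^2}{2\bar n\,(n+\|d\|^2)}.$$

Output $\xi=\sigma h_j$, which takes $O(n)$ operations to write down. Its mean is

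$$\mathbb E\,\xi=\sum_j\frac{4\sqrt n\,h_jh_j^Td}{2\bar n\,(n+\|d\|^2)}=\frac{2\sqrt n}{n+\|d\|^2}\,d.$$

By (5), the coefficient is at least $1/(13\sqrt n)\ge\theta$. The norm estimate and the state preparation each contribute error at most $\epsilon$. ∎

For ill-conditioned instances, we use more gates instead of more queries.

**Lemma 3.** *If Algorithm 1 starts at $w=e$, all its sign samples can be produced, each with error $\epsilon$, using a total of $O(nL)$ queries and $\operatorname{poly}(L,\log(1/\epsilon))$ gates. Each sample takes $O(n)$ classical operations.*

*Proof.* Copy the $O(nL)$ bits of $A,b,c,r$ once from QRAM into a quantum work register. Keep there the integers $k_i$ with $w_i=(1+\theta)^{k_i}$, which satisfy $|k_i|\le K$.

The solution of (2) is unchanged if $V$ is replaced by a rational basis of $\ker A$. Gaussian elimination thus computes $d(0)$ and $u$ in polynomially many bit operations [16, Section 3.3]. Choose a power of two $\lambda$ satisfying (3), and draw independent signs with means $\theta d_i(\lambda)$. These means lie in $[-1,1]$ by (5).

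Run this computation with Toffoli gates, using Hadamard gates for the $O(n\log(n/\epsilon))$ coin flips. The classical machine only reads the $n$ signs. ∎

### 2.2 Total Complexity

Fix $\kappa\ge1$ and a starting vector with $R=O(L)$. One may take $w_i=1/s_i^0$ if the entries of $s^0$ lie between $2^{-O(L)}$ and $2^{O(L)}$, and one may always take $w=e$.

Run Algorithm 1 with the subroutine of Lemma 2, cutting each call off at its stated cost. If this run reports failure, run Algorithm 1 once more, from $w=e$, with the subroutine of Lemma 3. In each run take $\epsilon=1/(40K)$.

**Theorem 2.**

*(a) On every instance, this procedure returns an exact optimal solution with probability at least $9/10$, and it never returns a wrong solution. It uses*

$$\tilde O(n^{1.5}L\sqrt\kappa)\ \text{QRAM queries and}\ O(n^2L)\ \text{classical arithmetic operations}.$$

*In particular, the choice $\kappa=\kappa_0$ proves (1).*

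*(b) The first run uses $\tilde O(n^{1.5}L\sqrt\kappa)$ gates. With probability at least $9/10$, it either returns an optimal solution or visits a point that is not $\kappa$-conditioned.*

*Proof.* Drawing $r$ takes $O(nL)$ operations. Computing $V$ by Householder factorization, forming and storing the data, and carrying out Step 3 take $O(mn^2)\le O(nL)$ operations. Each run has $K=O(nL)$ iterations of classical cost $O(n)$, for a total of $O(n^2L)$.

By Lemma 2, the first run uses $K\cdot\tilde O(\sqrt{n\kappa})$ queries and gates. By Lemma 3, the second adds $O(nL)$ queries.

Couple each run with one that uses perfect sign samples. As long as the relevant lemma applies, the two separate with total probability at most $2K\epsilon=1/20$. By Theorem 1, the perfect run fails with probability at most $2^{1-L}\le1/32$. These probabilities sum to less than $1/10$. For the first run this proves (b). For the second run Lemma 3 always applies, which gives the success probability in (a). Step 3 certifies every output. ∎

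Table 1 compares the result with the earlier bounds.

**Table 1.** Complexity of related QIPMs. The first two rows are as stated in [1].

| Method | Iterations | Readout per iteration | QRAM queries | Classical operations |
|---|---|---|---|---|
| Dual log-barrier [3] | $O(\sqrt nL)$ | Tomography | $\tilde O(n^{1.5}L\kappa_0)$ | $O(n^{2.5}L)$ |
| IR-AE-QIPM [1, 2] | $O(\sqrt nL)$ | Refined tomography | $\tilde O(n^{1.5}L\kappa_0)$ | $O(n^2L)$ |
| Theorem 2 | $O(nL)$ | One norm, one sign vector | $\tilde O(n^{1.5}L\sqrt{\kappa_0})$ | $O(n^2L)$ |

## 3 Iterative Refinement and the Condition Number

With $S=\operatorname{diag}(s)$, the Newton matrices of [1] and [3] are, respectively,

$$M(s)=\begin{bmatrix}S^2&A^T\\A&0\end{bmatrix},\qquad H(s)=AS^{-2}A^T.$$

The upper left block of $M(s)^{-1}$ is $V(V^TS^2V)^{-1}V^T$, and $\|M(s)\|\ge\|V^TS^2V\|$. Hence

$$\operatorname{cond}(V^TS^2V)\le\operatorname{cond}M(\tau s)\qquad\text{for every }\tau>0.\tag{7}$$

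So the point $w_i=1/s_i$ is $\kappa$-conditioned whenever $M(s)$ and $H(s)$ both have condition number at most $\kappa$. The condition in Theorem 2(b) concerns the iterates of our own method, which need not lie near the central path.

The proof in [1] takes from [3] the assertion that iterative refinement keeps the condition number within $O(\kappa_0)$. However, the substitution $y\leftarrow y+\hat y/\nabla$ used in refinement keeps $A$ and multiplies the slack by the scalar $\nabla$. The following example shows that no scalar is enough.

**Example.** Let $m\ge2$, $A=[\,I\ \ I\ \ {-I}\ \ {-I}\,]$, $c=e$ and $b=e_1$, where $e_j$ is the $j$th unit vector. The dual maximizes $y_1$ over $[-1,1]^m$. The proximity measure of [1, 3] is

$$\delta=\|b/\mu-AS^{-1}e\|_{H(s)^{-1}}.$$

The start $y^0=0$, $s^0=e$, $\mu^0=2$ has $\delta=1/4$. There $H=4I$, and $M$ has eigenvalues $1$ and $(1\pm\sqrt{17})/2$. Thus $\kappa_0<3$ for either matrix.

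Now take any strictly feasible point with $y_1=1-\zeta$ and $\zeta\le1$. The vectors $e_1-e_{m+1}$ and $e_{2m+1}-e_{3m+1}$ lie in $\ker A$, and their Rayleigh quotients for $S^2$ are $\zeta^2$ and $(2-\zeta)^2$. By (7),

$$\operatorname{cond}M(\tau s)\ge\zeta^{-2}\qquad\text{for every }\tau>0.$$

The matrix $H(s)$ is diagonal, with $H_{11}\ge2\zeta^{-2}$ and $H_{22}=4(1+y_2^2)/(1-y_2^2)^2$. Also $\delta^2\ge4y_2^2/(1+y_2^2)$. Therefore $\delta\le1$ implies $y_2^2\le1/3$ and $H_{22}\le12$, so $\operatorname{cond}H(\tau s)\ge\zeta^{-2}/6$.

In the last iterations of IR-AE-QIPM we have $\zeta=2^{-\Omega(L)}$. Both condition numbers are then $2^{\Omega(L)}$, although $\kappa_0<3$. Graven and Nannicini [17] describe a different obstacle to iterative refinement, the growth of the refining solutions.

## 4 Conclusions

The bounds (1) do not require accurate Newton directions. A sign vector with the right mean reduces a single potential by the factor $1-\Omega(1/n)$ in expectation. Hence $O(nL)$ updates, each of classical cost $O(n)$, identify an optimal basis.

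Theorem 2(a) alone should not be read as a quantum advantage, because a cost measure that ignores gates lets any polynomial-time computation be moved to the quantum machine. The statement about running time is Theorem 2(b), which depends on QRAM and on the conditioning of the iterates. Whether $\tilde O(n^{1.5}L\kappa_0)$ gates suffice on every instance is settled neither here nor in [1, 2].
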